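\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,amsthm,bm}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{definition}{\bfseries Definition}
\newtheorem{corollary}{\bfseries Corollary}
\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}
\newtheorem*{assumptions*}{\bfseries Assumptions}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cIh}{\widehat{\mathcal{I}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cp}{\mathbb{C}^{+}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

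\title{Indirect Rate Distortion Functions with Spectral $f$-Separable
Distortion Criterion:\\ Exact Solutions Above a Finite Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study remote source coding of a large square matrix with i.i.d.\ entries when the $f$-separable mean is taken over the singular values of the error instead of its entries. This class contains the Schatten norms and, as a limit, the operator norm. We assume that the conditional mean of a source entry is sub-Gaussian and has a Gaussian component, and that the estimation error is Gaussian and independent of the observation. Correlated jointly Gaussian pairs qualify. For the operator norm and for every $f$ obeying mild growth conditions, we prove that above a finite rate the indirect rate distortion function (iRDF) equals a differential entropy minus a maximal free entropy, under both average and excess distortion. For a directly observed standard Gaussian $n\times n$ matrix and operator norm error $D\sqrt n$, the minimum rate is $\log(2/D)-1/4$ nats per entry if and only if $D\le\sqrt3-1$. For $D\le(\sqrt3-1)/2$, the same rate is necessary and sufficient to describe every matrix of Frobenius norm at most $n$. For a Gaussian matrix observed in Gaussian noise, we solve the operator norm problem in closed form at all rates above $2.09$ bits per entry. The low-rate regime remains open.
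\end{abstract}

\section{Introduction}\label{sec:intro}

Rate distortion theory \cite{shannon,berger} owes most of its explicit answers to separability: the distortion of a block is the average of the distortions of its letters. The same is true of \emph{indirect} or \emph{remote} source coding, where the encoder sees the source through noise. There, separability lets one average out the noise letter by letter, which leaves a direct problem with an amended distortion measure \cite{dobrushin,wolfziv,witsenhausen,kostina}.

To model non-linear penalties, Shkel and Verd\'u \cite{shkel} replaced the arithmetic mean by $f^{-1}(\frac1n\sum_i f(d(x_i,\widehat x_i)))$. Stavrou, Shkel and Kountouris \cite{stavrou} solved the indirect problem for these \emph{$f$-separable} measures on finite alphabets. Both solutions use the fact that the criterion becomes separable again once $f$ is applied to it. It is natural to ask whether exact answers survive when there is no such return to a sum over letters.

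A basic case arises when the source is a matrix $X$ that will later act on an input unknown at the time of compression. The worst output error over unit inputs is the operator norm of $X-\widehat X$. This norm, the nuclear norm and the other Schatten norms are $f$-separable means, or limits of them, taken over the \emph{singular values} of the error. Exact limits for matrix quantization have been studied under quadratic criteria \cite{op,hop}. For Schatten norms, the volumes of balls are known precisely \cite{saintraymond,kpt}, and covering radii are known up to constant factors \cite{hpv}. To our knowledge, the rate distortion function (RDF) at a fixed positive rate was not known for any non-quadratic member of this family, even for a Gaussian matrix observed without noise.

We obtain the following results for square matrices, under the assumptions of Section~\ref{sec:char}. (i) We give a lower bound on the iRDF in terms of free entropy, with a strong converse. We prove that it is exact above a finite rate, for every admissible $f$ and every noise level. For Gaussian sources we give a necessary and sufficient condition for exactness (see Theorem~\ref{thm:main}). (ii) We find the exact exponent of the number of distortion balls of a sufficiently small fixed radius that cover the Frobenius ball. This involves no source model (see Corollary~\ref{cor:cover}). (iii) For a directly observed Gaussian matrix we give closed forms at low distortion for all Schatten norms, and the exact range of validity for the operator norm (see Theorem~\ref{thm:direct}). (iv) For a Gaussian matrix in Gaussian noise we give the operator norm iRDF in closed form above $2.09$ bits per entry (see Theorem~\ref{thm:noisy}).

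Exactness at a finite rate is in contrast with the entrywise theory. There, the Shannon lower bound is attained only if the source is the sum of its reconstruction and an independent error of maximal entropy \cite[Sec.~4.3]{berger}. By Cram\'er's theorem a Gaussian source has only Gaussian summands, so this forces a quadratic criterion. Singular values of large matrices combine by free convolution, for which Cram\'er's theorem is false, as Bercovici and Voiculescu discovered \cite{bv95}. Our codes are built on this failure.

\section{Problem Formulation}\label{sec:form}

Logarithms are natural. For a real $n\times n$ matrix $A$, let $s_1(A)\ge\dots\ge s_n(A)$ be the singular values of $A/\sqrt n$, and put
\[
\|A\|=s_1(A),\qquad |A|_2^2=\frac1{n^2}\sum_{i,j}A_{ij}^2,\qquad
\nu_A=\frac1{2n}\sum_{i=1}^n\big(\delta_{s_i(A)}+\delta_{-s_i(A)}\big).
\]
Thus $\nu_A$ belongs to the set $\cP$ of symmetric probability measures on $\mathbb R$, which we equip with the L\'evy metric $L$. We often use Weyl's inequality $|s_i(A)-s_i(B)|\le\|A-B\|$.

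The source is a pair $({\bf X},{\bf Z})$ of $n\times n$ arrays whose entries are i.i.d.\ copies of a pair $({\bf x},{\bf z})$, with ${\bf x}$ real. The encoder maps ${\bf Z}$ to one of $M_n$ indices, and the decoder maps the index to a real matrix $\widehat{\bf X}$. The \emph{rate} of a sequence of codes is $\limsup_n n^{-2}\log M_n$.

\begin{definition}(Spectral $f$-separable distortion)
For a law $\rho$ on $\mathbb R$ and a continuous increasing function $f$, let $\Delta_f(\rho)=f^{-1}(\int f(|x|)\,d\rho)$. Let $\Delta_\infty(\rho)$ be the essential supremum of $|x|$. The distortion is $d_f^n(X,\widehat X)=\Delta_f(\nu_{X-\widehat X})$, that is,
\[
d_f^n(X,\widehat X)=f^{-1}\Big(\frac1n\sum_{i=1}^nf\big(s_i(X-\widehat X)\big)\Big),\qquad
d_\infty^n(X,\widehat X)=\|X-\widehat X\|.
\]
\end{definition}

\begin{definition}(Achievability and iRDF)
The pair $(R,D)$ is \emph{achievable} if some sequence of codes of rate at most $R$ has $\limsup_n\EE\,d_f^n({\bf X},\widehat{\bf X})\le D$. It is \emph{excess distortion achievable} if, for every $\delta>0$, some such sequence has $\PP[d_f^n({\bf X},\widehat{\bf X})>D+\delta]\to0$. The infima of the corresponding rates are $\cI_f(D)$ and $\cIh_f(D)$.
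\end{definition}

\section{Prior Work}\label{sec:prior}

We collect the known results on which the proofs rely.

\subsection{Free Convolution}

Let $\gamma_t$ be the semicircle law of variance $t$, supported on $[-2\sqrt t,2\sqrt t]$, with $\gamma_0=\delta_0$. Write $g_\nu(z)=\int(z-x)^{-1}d\nu(x)$. Free convolution $\boxplus$ is a commutative operation on $\cP$ that satisfies \cite{bv93}
\begin{align}
L(\mu\boxplus\nu,\mu'\boxplus\nu')\le L(\mu,\mu')+L(\nu,\nu').\label{eq:levy}
\end{align}
For compactly supported laws it is determined by the inverse $K_\nu$ of $g_\nu$ near infinity:
\begin{align}
K_{\mu\boxplus\nu}(w)=K_\mu(w)+K_\nu(w)-1/w,\qquad K_{\gamma_t}(w)=tw+1/w.\label{eq:K}
\end{align}
In particular, variances add.

Throughout, ${\bf U},{\bf V}$ are independent Haar orthogonal matrices. If $\|A_n\|$ and $\|B_n\|$ are bounded, $\nu_{A_n}\to\mu$ and $\nu_{B_n}\to\nu$, then \cite{voic91,hl,cs}
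\begin{align}
\nu_{A_n+{\bf U}B_n{\bf V}}\to\mu\boxplus\nu\quad\text{in probability}.\label{eq:free}
\end{align}
We call a random matrix \emph{invariant} if its law is unchanged by orthogonal multiplication on either side. Such a matrix has the law of ${\bf U}{\bf S}{\bf V}$, with ${\bf S}$ diagonal and independent of $({\bf U},{\bf V})$. A matrix ${\bf W}$ with i.i.d.\ $N(0,t)$ entries is invariant, and $\nu_{\bf W}\to\gamma_t$ and $\|{\bf W}\|\to2\sqrt t$ in probability.

\subsection{Convolution with a Semicircle Law}\label{sec:biane}

The following facts are due to Biane \cite{biane}. Let $t>0$ and $\nu\in\cP$, and let $\Cp$ be the open upper half-plane. There is a continuous map $\omega_\nu$ of $\overline{\Cp}$ into itself, analytic on $\Cp$, such that $\omega=\omega_\nu(z)$ satisfies
\begin{align}
\omega+tg_\nu(\omega)=z,\qquad t\int\frac{d\nu(x)}{|\omega-x|^2}\le1,\qquad|\omega-z|\le\sqrt t.\label{eq:sub}
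\end{align}
The equation has no other root in $\Cp$. For $z\in\Cp$ the middle inequality is strict, and $g_{\nu\boxplus\gamma_t}(z)=g_\nu(\omega)$. On the real line, $\re\omega_\nu$ is odd and strictly increasing, and $\im\omega_\nu/(\pi t)$ is the density of $\nu\boxplus\gamma_t$. For compactly supported $\nu$, Biane's description of the support gives (see also \cite{lehner})
\begin{align}
\Delta_\infty(\nu\boxplus\gamma_t)=\inf_{\omega>\Delta_\infty(\nu)}\{\omega+tg_\nu(\omega)\}.\label{eq:edge}
\end{align}

\subsection{Free Entropy and Volume}

Voiculescu's free entropy \cite{voic94} is
\[
\chi(\nu)=\cE(\nu)+\tfrac34+\tfrac12\log2\pi,\qquad\cE(\nu)=\iint\log|x-y|\,d\nu(x)\,d\nu(y).
\]
It is concave on laws with a finite logarithmic moment, and $\chi(\gamma_t)=\frac12\log(2\pi et)$. The unordered singular values push Lebesgue measure on $\mathbb R^{n\times n}$ forward to
\begin{align}
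c_nJ(s)\,ds,\qquad J(s)=\prod_{i<j}|s_i^2-s_j^2|,\qquad n^{-2}\log c_n\to\tfrac34+\tfrac12\log2\pi;\label{eq:jac}
\end{align}
see \cite{saintraymond,hp}. Write $V_n(\cK)=\vol\{A:\nu_A\in\cK\}$. The next lemma is a form of standard estimates \cite{voic94,bag,hp,kpt}. We prove the version that we need.

\begin{lemma}(Volume)\label{lem:vol}
{\bf (a)} Let $\cK\subset\cP$ be compact, with $\log(2+|x|)$ uniformly integrable over $\cK$. Then $\chi$ is upper semicontinuous on $\cK$, and $\limsup_n n^{-2}\log V_n(\cK)\le\max_\cK\chi$.

{\bf (b)} If $\nu\in\cP$ is supported in $[-b,b]$ and $\delta>0$, then
\[
\liminf_n n^{-2}\log\vol\{A:L(\nu_A,\nu)\le\delta,\ \|A\|\le b+\delta\}\ge\chi(\nu).
\]
\end{lemma}
\begin{IEEEproof}
(a) The functionals $\cE_k(\nu)=\frac12\iint\max\{\log|x^2-y^2|,-k\}\,d\nu\,d\nu$ are continuous on $\cK$. By symmetry of $\nu$ they decrease to $\cE$. Hence $\cE$ is upper semicontinuous and $\max_\cK\cE_k\downarrow\max_\cK\cE$. If $\nu_A\in\cK$, then $\log J(s)\le n^2\cE_k(\nu_A)+nk/2$ and $\prod_i(1+s_i^2)\le e^{O(n)}$. Integrate \eqref{eq:jac}, using $\int\prod_i(1+s_i^2)^{-1}ds=(\pi/2)^n$, and then let $k\to\infty$.

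(b) Let $\nu'$ be the classical convolution of $\nu$ with the uniform law on $[-\epsilon,\epsilon]$, where $\epsilon<\delta/2$. Concavity and translation invariance give $\cE(\nu')\ge\cE(\nu)$. Draw $s_1,\dots,s_n$ independently as $|x|$ with $x\sim\nu'$. Their joint density is at most $\epsilon^{-n}$, and $s_i\le b+\delta$. By the laws of large numbers for empirical measures and $U$-statistics, with probability tending to one their symmetrized empirical law is within $\delta$ of $\nu$ and $\log J(s)\ge n^2(\cE(\nu')-\epsilon)$. The set of such $s$ therefore has measure at least $\epsilon^n/2$. Apply \eqref{eq:jac} and let $\epsilon\downarrow0$.
\end{IEEEproof}

\section{Characterization of the Operational Rates}\label{sec:char}

\begin{assumptions*}
We work under the following conditions.
\begin{enumerate}
\item[{\bf (A1)}] ${\bf x}={\bf y}+{\bf w}$, where ${\bf y}=\EE[{\bf x}|{\bf z}]$, and ${\bf w}\sim N(0,t)$ is independent of ${\bf z}$, with $t\ge0$.
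\item[{\bf (A2)}] ${\bf y}$ is sub-Gaussian, and its law is the classical convolution of some law with $N(0,\sigma^2)$, $\sigma>0$. Its differential entropy is denoted by $h$.
\item[{\bf (A3)}] Either $f=\infty$, or $f$ is continuous and strictly increasing on $[0,\infty)$, $f(0)=0$, $f(x)/\log x\to\infty$ as $x\to\infty$, and $\log f$ is Lipschitz on $[1,\infty)$.
\end{enumerate}
\end{assumptions*}

Conditions (A1) and (A2) hold for correlated jointly Gaussian pairs. With $t=0$ they also hold for any directly observed finite mixture of nondegenerate Gaussians. Condition (A3) admits $x^p$ and $e^{px}-1$ for all $p>0$. In matrix form we write ${\bf X}={\bf Y}+{\bf W}$.

For $D>D_{\min}\triangleq\Delta_f(\gamma_t)$, define
\begin{align}
\cK(D)=\{\nu\in\cP:\Delta_f(\nu\boxplus\gamma_t)\le D\},\qquad
\chi^*(D)=\max_{\nu\in\cK(D)}\chi(\nu),\qquad\cS_f(D)=h-\chi^*(D).\label{eq:S}
\end{align}
We show below that the maximum is attained and finite. A compactly supported $\nu\in\cP$ is a \emph{free summand} of $\gamma_{\sigma^2}$ if $\mu\boxplus\nu=\gamma_{\sigma^2}$ for some compactly supported $\mu\in\cP$.

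\begin{theorem}(Spectral $f$-separable iRDF)\label{thm:main}
Assume {\bf (A1)}--{\bf (A3)} and let $D>D_{\min}$.

{\bf (1)} For every sequence of codes of rate below $\cS_f(D)$, there is $\delta>0$ such that $\PP[d_f^n({\bf X},\widehat{\bf X})\le D+\delta]\to0$. Both $\cI_f(D)$ and $\cIh_f(D)$ are at least $\cS_f(D)$.

{\bf (2)} If some maximizer in \eqref{eq:S} is a free summand of $\gamma_{\sigma^2}$, then
\begin{align}
\cI_f(D)=\cIh_f(D)=h-\max\{\chi(\nu):\nu\in\cP,\ \Delta_f(\nu\boxplus\gamma_t)\le D\}.\label{eq:main}
\end{align}

{\bf (3)} If ${\bf y}\sim N(0,\sigma^2)$ and no maximizer is a free summand of $\gamma_{\sigma^2}$, then both $\cI_f(D)$ and $\cIh_f(D)$ are strictly larger than $\cS_f(D)$.

{\bf (4)} There is $D_0=D_0(f,t,\sigma)>D_{\min}$ such that \eqref{eq:main} holds for all $D\in(D_{\min},D_0]$.
\end{theorem}

We prove the four parts in order. The constant $C$ may change from line to line.

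\subsection{The Converse}

We first make \eqref{eq:free} uniform.

\begin{lemma}(Uniform freeness)\label{lem:unif}
For every compact $\cC\subset\cP$ and $\eta>0$ there is $c>0$ such that, for large $n$ and all $A,B$ with $\nu_A,\nu_B\in\cC$,
\[
\PP\big[L(\nu_{A+{\bf U}B{\bf V}},\nu_A\boxplus\nu_B)>\eta\big]\le e^{-cn^2}.
\]
\end{lemma}
\begin{IEEEproof}
Choose $k$ with $\nu\{|x|>k\}\le\eta/10$ on $\cC$. Truncating the singular values at $k$ changes $A$ and $B$ by matrices of rank at most $\eta n/10$. By interlacing and \eqref{eq:levy}, each of the two laws being compared moves by at most $\eta/5$. So it suffices to treat $\|A\|,\|B\|\le k$, with $\eta/2$ in place of $\eta$.

In this case \eqref{eq:free} and a subsequence argument give convergence in probability, uniformly in $A,B$. For a $1$-Lipschitz function $\varphi$, the map $(U,V)\mapsto\int\varphi\,d\nu_{A+UBV}$ is $O(k/\sqrt n)$-Lipschitz in the Frobenius norm. By concentration on $SO(n)$ \cite[Sec.~4.4]{agz}, on each of the four components of $O(n)^2$ a fixed deviation from the median has probability $e^{-\Omega(n^2)}$. By the convergence in probability, each median is $\int\varphi\,d(\nu_A\boxplus\nu_B)+o(1)$. Finitely many functions $\varphi$ control $L$ to the required accuracy on $[-2k,2k]$.
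\end{IEEEproof}

Lemma~\ref{lem:unif} and Weyl's inequality show that
\begin{align}
\text{the laws of $|x|$ under $\nu$ and under $\nu\boxplus\gamma_t$ can be coupled within distance $2\sqrt t$.}\label{eq:couple}
\end{align}
Let $\cC$ be the set of $\nu\in\cP$ under which the law of $(|x|-2\sqrt t-1)^+$ has $\Delta_f\le D+1$. By (A3) and lower semicontinuity of $\Delta_f$, this set satisfies the hypotheses of Lemma~\ref{lem:vol}(a). For $0<\delta\le1$, put
\[
\cK_\delta=\{\nu\in\cC:\ L(\nu\boxplus\gamma_t,\rho)\le\delta\text{ for some $\rho\in\cP$ with }\Delta_f(\rho)\le D+\delta\}.
\]
These sets are compact. By \eqref{eq:levy} and \eqref{eq:couple}, they decrease to $\cK(D)$ as $\delta\downarrow0$. Hence the maximum in \eqref{eq:S} is attained, and $\max_{\cK_\delta}\chi\downarrow\chi^*(D)$. It is finite because $\gamma_\epsilon\in\cK(D)$ for small $\epsilon>0$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(1)]
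The matrix ${\bf E}={\bf Y}-\widehat{\bf X}$ is independent of ${\bf W}$, and ${\bf X}-\widehat{\bf X}={\bf E}+{\bf W}$. If $d_f^n\le D+\delta$ and $\|{\bf W}\|\le2\sqrt t+1$, then $\nu_{\bf E}\in\cC$ by Weyl's inequality. Apply Lemma~\ref{lem:unif} conditionally on ${\bf E}$ and on the singular values of ${\bf W}$. This gives
\begin{align}
\PP[d_f^n\le D+\delta]\le\PP[\nu_{\bf E}\in\cK_\delta]+o(1).\label{eq:reduce}
\end{align}
With probability tending to one, the density of ${\bf Y}$ at its realized value is at most $e^{-n^2(h-\delta)}$. A union bound over the codewords shows that the right side of \eqref{eq:reduce} is at most $M_ne^{-n^2(h-\delta)}V_n(\cK_\delta)+o(1)$. By Lemma~\ref{lem:vol}(a), this tends to zero for small $\delta$. The bound on $\cIh_f$ follows. So does the bound on $\cI_f$, since then $\liminf_n\EE\,d_f^n\ge D+\delta$.
\end{IEEEproof}

\subsection{Achievability}

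A free decomposition of $\gamma_{\sigma^2}$ decomposes a Gaussian matrix only approximately. The next lemma shows that the remainder costs no rate, even in operator norm.

\begin{lemma}(Codes with a prescribed error spectrum)\label{lem:code}
Let $\nu$ be a free summand of $\gamma_{\sigma^2}$, with $\chi(\nu)>-\infty$ and $b=\Delta_\infty(\nu)$. Let ${\bf Y}={\bf Y}_0+{\bf G}$, where ${\bf G}$ has i.i.d.\ $N(0,\sigma^2)$ entries and ${\bf Y}_0$ is any random matrix independent of ${\bf G}$. Let $h_0$ have the following property: for each $\delta>0$ there are sets $\mathcal T_n$ of volume at most $e^{n^2(h_0+\delta)}$ such that $\PP[{\bf Y}-\bm\Xi\in\mathcal T_n]\to1$ whenever $|\bm\Xi|_2\to0$ in probability.

Then there are $\delta_n\to0$ and codebooks of rate at most $h_0-\chi(\nu)$ which, with probability tending to one, contain a codeword $\widehat X$ with
\begin{align}
L(\nu_{{\bf Y}-\widehat X},\nu)\le\delta_n,\qquad\|{\bf Y}-\widehat X\|\le b+\delta_n.\label{eq:good}
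\end{align}
\end{lemma}
\begin{IEEEproof}
\emph{Test channel.} By Lemma~\ref{lem:vol}(b), we can let $\eta_n\to0$ so slowly that
\[
\mathcal N_n=\{A:L(\nu_A,\nu)\le\eta_n,\ \|A\|\le b+\eta_n\}
\]
has volume at least $e^{n^2(\chi(\nu)-o(1))}$. Let ${\bf N}$ be uniform on $\mathcal N_n$. Let $\mu\boxplus\nu=\gamma_{\sigma^2}$, and let ${\bf B}={\bf U}B_n{\bf V}$ be independent of ${\bf N}$, where $\|B_n\|$ is bounded and $\nu_{B_n}\to\mu$.

The matrix ${\bf B}+{\bf N}$ is invariant and bounded in norm. By Lemma~\ref{lem:unif}, $\nu_{{\bf B}+{\bf N}}\to\gamma_{\sigma^2}$ in probability. Since ${\bf G}$ is also invariant, we can couple the two matrices so that they have the same ordered singular vectors. Then $\bm\Xi={\bf G}-{\bf B}-{\bf N}$ satisfies
\[
|\bm\Xi|_2^2=\frac1n\sum_i\big(s_i({\bf G})-s_i({\bf B}+{\bf N})\big)^2\to0
\]
in probability, and $\PP[\|\bm\Xi\|\le C]\to1$. We take $({\bf G},{\bf B},{\bf N})$ independent of ${\bf Y}_0$.

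\emph{Random coding.} Let $q$ be the density of ${\bf Y}'={\bf Y}-\bm\Xi=({\bf Y}_0+{\bf B})+{\bf N}$. Then
\[
\PP\big[q({\bf Y}')<e^{-n^2(h_0+2\delta)}\big]\le\PP[{\bf Y}'\notin\mathcal T_n]+e^{-n^2\delta}\to0.
\]
An independent copy of ${\bf Y}_0+{\bf B}$ lies in $Y'-\mathcal N_n$ with probability exactly $q(Y')\vol\mathcal N_n$. Therefore $\lceil e^{n^2(h_0-\chi(\nu)+3\delta)}\rceil$ independent copies contain a point of ${\bf Y}'-\mathcal N_n$ with probability tending to one. Fix a realization of the codebook with this property.

\emph{The remainder.} Choose $\epsilon=\epsilon_n\to0$ with $\PP[|\bm\Xi|_2\le\epsilon]\to1$. Suppose $|\Xi|_2\le\epsilon$ and $\|\Xi\|\le C$. At most $k=\lfloor\epsilon n\rfloor$ of the $s_i(\Xi)$ exceed $\sqrt\epsilon$. Hence $\|\Xi-\sqrt nPQ^{\mathsf T}\|\le\sqrt\epsilon$ for some $n\times k$ matrices $P,Q$ of ordinary operator norm at most $\sqrt C$. That ball of $n\times k$ matrices has a $\sqrt\epsilon$-net of size at most $(1+2\sqrt{C/\epsilon})^{nk}$. So a fixed list of $e^{o(n^2)}$ matrices approximates every such $\Xi$ within $O(\sqrt\epsilon)$ in $\|\cdot\|$.

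Take all sums of a codeword and a member of this list. Weyl's inequality gives \eqref{eq:good}. Finally, let $\delta\downarrow0$ by a diagonal argument.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(2)]
We first check that $h_0=h$ is admissible in Lemma~\ref{lem:code}. Write the density of ${\bf y}$ as $e^{-\phi}$. Since it is a Gaussian convolution, $\phi''\le\sigma^{-2}$ and $\EE\,\phi'({\bf y})^2\le\sigma^{-2}$. Thus $\phi(y-\xi)\le\phi(y)-\phi'(y)\xi+\xi^2/(2\sigma^2)$. By the law of large numbers and the Cauchy--Schwarz inequality, the sets $\mathcal T_n=\{Y:\sum_{i,j}\phi(Y_{ij})\le n^2(h+\delta)\}$ have the required property.

Apply the lemma to a maximizer $\nu$ that is a free summand. The encoder selects a codeword satisfying \eqref{eq:good} if there is one, and the extra codeword $\EE{\bf Y}$ otherwise. The rate is at most $\cS_f(D)$. Put ${\bf E}={\bf Y}-\widehat{\bf X}$. By Lemma~\ref{lem:unif}, $\nu_{{\bf E}+{\bf W}}\to\nu\boxplus\gamma_t$ in probability. Also $\PP[\|{\bf E}+{\bf W}\|\le C]\to1$. For $f\ne\infty$ it follows that $d_f^n\le D+o(1)$ in probability. For $f=\infty$ and $t=0$, the same follows directly from \eqref{eq:good}.

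Now let $f=\infty$ and $t>0$. We use Gaussian comparison as in \cite{ds}. Fix a matrix $E$ and $\omega>\|E\|$. The symmetric matrix $H=n^{-1/2}\left(\begin{smallmatrix}0&E\\E^{\mathsf T}&0\end{smallmatrix}\right)$ has spectral law $\nu_E$. For unit vectors,
$\|uv^{\mathsf T}-u'v'^{\mathsf T}\|_F^2\le|u-u'|^2+|v-v'|^2$. Let $w=(u,v)$ range over pairs of unit vectors, and let $\bm\xi\sim N(0,I_{2n})$. The Sudakov--Fernique inequality for processes with equal means \cite[Theorem~2.2.3]{at} gives
\begin{align*}
\EE\|E+{\bf W}\|&\le\EE\max_w\Big\{\omega-\tfrac12w^{\mathsf T}(\omega-H)w+\sqrt{t/n}\,\bm\xi^{\mathsf T}w\Big\}\\
&\le\omega+\frac t{2n}\EE\,\bm\xi^{\mathsf T}(\omega-H)^{-1}\bm\xi=\omega+tg_{\nu_E}(\omega).
\end{align*}
The second step maximizes over all $w\in\mathbb R^{2n}$. Under \eqref{eq:good}, $g_{\nu_{\bf E}}(\omega)\to g_\nu(\omega)$ for each $\omega>b$. Gaussian concentration and \eqref{eq:edge} now give $d_\infty^n\le D+o(1)$ in probability.

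This settles excess distortion. In all cases,
\[
d_f^n\le\|{\bf X}-\widehat{\bf X}\|\le b+\delta_n+\|{\bf Y}-\EE{\bf Y}\|+\|{\bf W}\|.
\]
The right side is bounded in $L^2$ because the entries are sub-Gaussian \cite[Theorem~4.4.5]{vershynin}. Hence $\limsup_n\EE\,d_f^n\le D$.
\end{IEEEproof}

\subsection{Necessity for Gaussian Sources}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(3)]
Suppose that one of the two iRDFs equals $\cS_f(D)$. For each small $\delta>0$ there are then codes of rate at most $\cS_f(D)+\delta$ with $\liminf_n\PP[d_f^n\le D+\delta]>0$. For average distortion this follows from Markov's inequality. By \eqref{eq:reduce} and the density bound used after it, for large $n$ there is a codeword $B$ for which the set
\[
\mathcal A=\{E:\nu_E\in\cK_\delta,\ \|B+E\|\le3\sigma,\ L(\nu_{B+E},\gamma_{\sigma^2})\le\delta\}
\]
has volume at least $e^{n^2(\chi^*(D)-3\delta)}$. By Weyl's inequality, $\nu_B$ lies in a compact set $\cC'$ that does not depend on $n$ or $\delta$.

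Fix $\eta>0$. Let $\mathcal D_\eta$ be the compact set of $\nu\in\cC$ such that $L(\mu\boxplus\nu,\gamma_{\sigma^2})\le2\eta$ for some $\mu\in\cC'$. Lebesgue measure is preserved by $E\mapsto UEV$. So for $\delta\le\eta$, Lemma~\ref{lem:unif} gives
\[
\vol\mathcal A\le V_n(\cK_\delta\cap\mathcal D_\eta)+e^{-cn^2}V_n(\cK_\delta),
\]
with $c>0$ independent of $\delta$. For small $\delta$ the last term is negligible compared with $\vol\mathcal A$. Lemma~\ref{lem:vol}(a) then gives $\max_{\cK_\delta\cap\mathcal D_\eta}\chi\ge\chi^*(D)-3\delta$. Let $\delta\downarrow0$ and then $\eta\downarrow0$. By compactness, we obtain a maximizer $\nu$ and a law $\mu\in\cP$ with $\mu\boxplus\nu=\gamma_{\sigma^2}$.

It remains to see that both laws have compact support. Suppose $\nu\{|x|>4\sigma\}>0$, and take matrices with $\nu_{A_n}\to\nu$ and $\nu_{B_n}\to\mu$. Let $S$ be spanned by the top $\lfloor mn\rfloor$ right singular vectors of $A_n$, with $m>0$ small. The subspaces $A_nS$ and ${\bf U}B_n{\bf V}S$ have dimension at most $mn$, and the second is uniformly rotated. With high probability, all cosines between them are $O(\sqrt m)$. Then, on $S$,
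\[
|(A_n+{\bf U}B_n{\bf V})v|\ge\tfrac34|A_nv|\ge3\sigma\sqrt n\,|v|.
\]
By Lemma~\ref{lem:unif}, $\gamma_{\sigma^2}\{|x|\ge3\sigma\}\ge m$, which is false. The same argument applies to $\mu$.
\end{IEEEproof}

\subsection{Exactness Above a Finite Rate}

We show that every law with small support is a free summand, and then that the maximizers have small support. The first step is a quantitative version of the phenomenon found in \cite{bv95}.

\begin{lemma}(Free summands)\label{lem:summand}
Let $\nu\in\cP$ be supported in $[-b,b]$, with second moment $m_2$, and put
\[
\Phi(x)=\sigma^2g_\nu(x)+2/g_\nu(x)-x.
\]
Suppose that $\im\Phi\le0$ on the upper half of an ellipse that is symmetric about both axes and encloses $[-b,b]$. Then $\nu$ is a free summand of $\gamma_{\sigma^2}$. This is the case if
\begin{align}
b+m_2/b<\sigma/\sqrt2,\label{eq:small}
\end{align}
and in particular if $b<\sigma/\sqrt8$.
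\end{lemma}
\begin{IEEEproof}
The function $\Phi$ is analytic off $[-b,b]$, odd, real on the real axis, and equal to $x+O(1/x)$ at infinity. Let $\Omega$ consist of the points of $\Cp$ outside the ellipse at which $\im\Phi>0$. At every finite boundary point of $\Omega$ we have $\im\Phi=0$. Hence $\Phi:\Omega\to\Cp$ is proper, and it takes every value equally often, counting multiplicity. Values of large modulus are taken once. So $\Phi$ has an analytic inverse $\psi:\Cp\to\Omega$.

The function $g_\nu\circ\psi$ maps $\Cp$ to the lower half-plane. Near infinity it extends to an odd analytic function, real on the real axis and asymptotic to $1/z$. It is therefore $g_\mu$ for a compactly supported $\mu\in\cP$. Its inverse is $K_\mu(w)=\Phi(K_\nu(w))=\sigma^2w+2/w-K_\nu(w)$. By \eqref{eq:K}, $\mu\boxplus\nu=\gamma_{\sigma^2}$.

Assume \eqref{eq:small}, and take a circle $|x|=\varrho$ with $\varrho$ slightly larger than $b$. We have $\re(1-u)^{-1}\ge(1+|u|)^{-1}$ for $|u|<1$. By symmetry and Jensen's inequality,
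\[
\re\big(xg_\nu(x)\big)=\int\re\frac1{1-y^2/x^2}\,d\nu(y)\ge\frac1{1+m_2/\varrho^2}.
\]
Thus $|g_\nu|\ge\sqrt2/\sigma$ on the circle. On its upper half $\im g_\nu<0$, so
$\im\Phi=(\sigma^2-2|g_\nu|^{-2})\im g_\nu-\im x\le0$.
\end{IEEEproof}

For the second step let $f\ne\infty$, and put $F(\rho)=\int f(|x|)\,d(\rho\boxplus\gamma_t)$. By \eqref{eq:couple} and (A3), $1+F(\rho)$ and $1+\int f(|x|)\,d\rho$ agree within constant factors. Define the \emph{amended distortion}
\begin{align}
\tilde d_\rho(x)=\int_0^\infty a_\rho(y,x)\,df(y),\qquad
a_\rho(y,x)=\frac{\arg(\omega_\rho(y)-x)+\arg(\omega_\rho(y)+x)}\pi.\label{eq:amended}
\end{align}
Arguments lie in $[0,\pi]$, with $\arg0=0$. For $t=0$ we set $\omega_\rho(y)=y$, so that $\tilde d_\rho(x)=f(|x|)$. For $t>0$ the function $\tilde d_\rho$ can depend on the error spectrum $\rho$ itself, unlike the amended distortions of \cite{dobrushin,stavrou}.

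\begin{lemma}(Amended distortion)\label{lem:amend}
Let $F(\rho)$, $F(\rho_0)$ and $F(\rho_1)$ be finite.

{\bf (a)} $\tilde d_\rho$ is strictly increasing in $|x|$, and $0\le\tilde d_\rho(x)\le C(1+f(|x|)+F(\rho))$.

{\bf (b)} With $\rho_\epsilon=(1-\epsilon)\rho_0+\epsilon\rho_1$,
\[
F(\rho_1)-F(\rho_0)=\int_0^1\!\!\int\tilde d_{\rho_\epsilon}\,d(\rho_1-\rho_0)\,d\epsilon.
\]

{\bf (c)} For every $b>0$ there are $c>0$ and an open neighborhood of $\delta_0$ such that, for $\rho$ in this neighborhood and $|x|\ge b$,
\[
\tilde d_\rho(x)-\tilde d_\rho(b/2)\ge c\log(2+|x|).
\]
\end{lemma}
\begin{IEEEproof}
For $t=0$ all claims are immediate. Let $t>0$.

(a) For $y>0$, the point $\omega=\omega_\rho(y)$ has $\re\omega>0$ and $\im\omega\ge0$. So $\pi a_\rho(y,x)=\arg(\omega^2-x^2)$ is nondecreasing in $|x|$. It is strictly increasing for $y$ in the nonempty open set where the density $p$ of $\rho\boxplus\gamma_t$ is positive. For $y>|x|+\sqrt t+1$, \eqref{eq:sub} gives $\re\omega-|x|\ge1$, so $a_\rho(y,x)\le\frac2\pi\im\omega=2tp(y)$. Hence
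\[
\tilde d_\rho(x)\le f(|x|+\sqrt t+1)+2t\int_1^\infty p\,df.
\]
The bound follows because $f'\le Cf$ on $[1,\infty)$.

(b) For $z\in\Cp$ and $\omega=\omega_\rho(z)$,
\[
\int\log(z-u)\,d(\rho\boxplus\gamma_t)(u)=\int\log(\omega-x)\,d\rho(x)+\frac{(z-\omega)^2}{2t}.
\]
Indeed, both sides have derivative $g_\rho(\omega)$, and their difference vanishes as $z\to i\infty$. By \eqref{eq:sub}, the right side is stationary in $\omega$. Since $|tg_\rho'(\omega)|<1$, the implicit function theorem shows that $\omega_{\rho_\epsilon}(z)$ is continuously differentiable in $\epsilon$. So the derivative of the left side along $\rho_\epsilon$ is $\int\log(\omega_{\rho_\epsilon}(z)-x)\,d(\rho_1-\rho_0)(x)$.

Integrate over $\epsilon$, take $2/\pi$ times the imaginary part, and let $z\to y>0$. Bounded convergence applies, because \eqref{eq:sub} prevents $\omega_{\rho_\epsilon}(y)$ from being an atom of $\rho_0$ or $\rho_1$ when $0<\epsilon<1$. We obtain
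\[
(\rho_1\boxplus\gamma_t)\{|u|>y\}-(\rho_0\boxplus\gamma_t)\{|u|>y\}
=\int_0^1\!\!\int a_{\rho_\epsilon}(y,x)\,d(\rho_1-\rho_0)(x)\,d\epsilon.
\]
Now integrate against $df(y)$. Part (a) justifies the use of Fubini's theorem.

(c) For $y\in[\sqrt t/2,\sqrt t]$, the equation $\omega+t/\omega=y$ has a simple root in the open first quadrant. As $\rho\to\delta_0$, we have $g_\rho(\omega)\to1/\omega$ locally uniformly on $\Cp$. By Hurwitz's theorem, $\omega_\rho(y)$ converges to that root, uniformly in these $y$. They therefore contribute at least a positive constant to $\tilde d_\rho(b)-\tilde d_\rho(b/2)$. This handles bounded $x$.

For $b/2+2\sqrt t\le y\le|x|-2\sqrt t$, the bound $|\omega_\rho(y)-y|\le\sqrt t$ gives $a_\rho(y,x)\ge3/4$ and $a_\rho(y,b/2)\le1/2$. So for large $|x|$ the difference is at least $\frac14\big(f(|x|-2\sqrt t)-f(b/2+2\sqrt t)\big)$. Assumption (A3) completes the proof.
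\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(4)]
By Lemma~\ref{lem:summand} and part (2), it suffices to prove the following: for every $b>0$ and all $D$ close enough to $D_{\min}$, some maximizer is supported in $[-b,b]$. For $f=\infty$, the maximizers are computed directly in Section~\ref{sec:examples}, and their supports shrink to $\{0\}$. So let $f\ne\infty$.

Lemma~\ref{lem:amend}(a),(b) with $\rho_0=\delta_0$ show that $\delta_0$ is the unique minimizer of $F$. Hence the compact sets $\cK(D)$ shrink to $\{\delta_0\}$ as $D\downarrow D_{\min}$. By upper semicontinuity, $\chi^*(D)\to-\infty$.

Let $\nu$ be a maximizer, with $D$ close to $D_{\min}$, and suppose that $\nu\{|x|>b\}>0$. We move some of this outer mass inward, and spend the distortion saved on spreading out the rest. Let $\tau$ be $\nu$ conditioned on $|x|>b$, let $\upsilon$ be uniform on $[-b/2,b/2]$, and let $\ell=\int\log(2+|x|)\,d\tau\in[\log2,\infty)$. For $\theta>0$ and small $\epsilon>0$, the measure
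\[
\nu_\epsilon=\nu+\epsilon\lambda,\qquad\lambda=\upsilon-\tau+\theta\ell(\upsilon-\nu),
\]
belongs to $\cP$, lies in the neighborhood of Lemma~\ref{lem:amend}(c), and satisfies $\nu_\epsilon\le\nu+\upsilon$. Thus $\tilde d_{\nu_\epsilon}(b/2)\le C_1$, with $C_1$ independent of $D$ and $\theta$. Therefore
\[
\int\tilde d_{\nu_\epsilon}\,d\lambda\le-c\ell+\theta\ell C_1.
\]
Fix $\theta=c/C_1$. Lemma~\ref{lem:amend}(b) gives $F(\nu_\epsilon)\le F(\nu)$, so $\nu_\epsilon\in\cK(D)$.

Let $U(x)=\int\log|x-y|\,d\nu(y)$. Then $\int U\,d\upsilon\ge\log(b/2)-1$, $\int U\,d\tau\le\ell+C$ and $\int U\,d\nu=\cE(\nu)$. The function $\cE(\nu_\epsilon)$ is a quadratic polynomial in $\epsilon$ with finite coefficients. Its slope at zero is
\[
2\int U\,d\lambda\ge2\ell\big(-\theta\cE(\nu)-C_2\big),
\]
with $C_2$ independent of $D$. This is positive once $\chi^*(D)$ is negative enough, which contradicts the maximality of $\nu$.
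\end{IEEEproof}

The same codes lead to a statement about arbitrary matrices. Let $N_n(D)$ be the least size of a codebook that reproduces \emph{every} matrix of $\mathcal B_n=\{A:|A|_2\le1\}$ with $d_f^n\le D$.

\begin{corollary}(Covering the Frobenius ball)\label{cor:cover}
Assume {\bf (A3)} and define $\chi^*$ with $t=0$. For all sufficiently small $D>0$,
\[
\lim_{n\to\infty}n^{-2}\log N_n(D)=\tfrac12\log(2\pi e)-\chi^*(D).
\]
For the operator norm this holds for $0<D\le(\sqrt3-1)/2$, and the limit is $\log(2/D)-1/4$.
\end{corollary}
\begin{IEEEproof}
The lower bound follows from $N_n(D)\ge\vol\mathcal B_n/V_n(\cK(D))$ and Lemma~\ref{lem:vol}(a).

For the upper bound, fix $D'<D$ and a maximizer $\nu$ at $D'$ that is a free summand of $\gamma_{1/4}$. For small $D$ it exists by the preceding proof. For the operator norm it exists in the stated range by the proof of Theorem~\ref{thm:direct} below.

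Let ${\bf A}$ have an arbitrary law on $\mathcal B_n$, and let ${\bf G}$ be independent of it, with i.i.d.\ $N(0,1/4)$ entries. Then $|{\bf A}/2\pm{\bf G}|_2^2\le1/2+o(1)$ in probability. So Lemma~\ref{lem:code} applies to ${\bf Y}={\bf A}/2+{\bf G}$, with Euclidean balls as $\mathcal T_n$ and $h_0=\frac12\log(\pi e)$. Let $\mathcal G_n$ be the set of matrices $Y$ for which the resulting codebook achieves \eqref{eq:good}. Then $\PP[{\bf Y}\in\mathcal G_n]\to1$.

Given ${\bf A}$, the matrix ${\bf A}-{\bf Y}$ is Gaussian with mean ${\bf A}/2$ and entry variance $1/4$. Let ${\bf C}$ have i.i.d.\ $N(0,1/2)$ entries. At the point ${\bf A}-{\bf Y}$, the ratio of the density of ${\bf C}$ to this conditional density is
\[
\exp\Big\{n^2\big(-\tfrac12\log2-|{\bf A}/2-{\bf G}|_2^2+2|{\bf G}|_2^2\big)\Big\}.
\]
With probability tending to one, this is at least $e^{-n^2(\frac12\log2+\delta)}$. Hence $\PP[A-{\bf C}\in\mathcal G_n]\ge\frac12e^{-n^2(\frac12\log2+\delta)}$ for all $A$ outside a set of vanishing probability. Random coding gives a second codebook, of rate $\frac12\log2+2\delta$, that contains some $C$ with ${\bf A}-C\in\mathcal G_n$ with probability tending to one. We use all sums of a word from each codebook.

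The sequence of laws was arbitrary. So, for large $n$, every law on $\mathcal B_n$ admits a codebook of size at most $\exp\{n^2(\frac12\log(2\pi e)-\chi(\nu)+3\delta)\}$ whose error $E$ satisfies $L(\nu_E,\nu)\le\delta$ and $\|E\|\le\Delta_\infty(\nu)+\delta$ with probability at least $1/2$. Take a $1/n$-net of $\mathcal B_n$ in $\|\cdot\|$, of size $e^{O(n^2\log n)}$. Apply the last statement repeatedly to the uniform law on the net points not yet served. After $O(n^2\log n)$ rounds all are served. For small $\delta$, the union of these codebooks has $d_f^n\le D$ on all of $\mathcal B_n$.

Finally let $\delta\downarrow0$ and $D'\uparrow D$. The function $\chi^*$ is continuous: it is concave in $f(D)$ when $f\ne\infty$, and equals $\log D$ plus a constant when $f=\infty$.
\end{IEEEproof}

\section{Examples}\label{sec:examples}

We evaluate Theorem~\ref{thm:main} for two Gaussian sources. In both, ${\bf y}\sim N(0,\sigma^2)$, so that
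\begin{align}
h-\chi(\nu)=\log\sigma-\tfrac14-\cE(\nu).\label{eq:gauss}
\end{align}

\begin{example}(Directly observed Gaussian matrix)\label{ex:direct}
Let ${\bf x}={\bf z}\sim N(0,\sigma^2)$, so that $t=0$.
\end{example}

\begin{theorem}(Closed-form solution and critical distortion)\label{thm:direct}
In Example~\ref{ex:direct}, let $D>0$. Then
\begin{align}
\cI_\infty(D)=\cIh_\infty(D)=\log\frac{2\sigma}D-\frac14\qquad\text{if }D\le(\sqrt3-1)\sigma,\label{eq:op}
\end{align}
and both functions are strictly larger than this expression if $D>(\sqrt3-1)\sigma$. For $f(x)=x^p$, $0<p<\infty$, and $D<\sqrt2\,\alpha_p\sigma/3$,
\begin{align}
\cI_f(D)=\cIh_f(D)=\log\frac{2\alpha_p\sigma}D-\frac14+\frac1{2p},\qquad
\alpha_p=\Big(\frac{\Gamma(\frac{p+1}2)}{2\sqrt\pi\,\Gamma(\frac p2+1)}\Big)^{1/p}.\label{eq:schatten}
\end{align}
\end{theorem}
\begin{IEEEproof}
By scaling, take $\sigma=1$. For $f=\infty$, the unique maximizer is the arcsine law $\nu$ on $[-D,D]$. It has $\cE(\nu)=\log(D/2)$ and $g_\nu(x)=(x^2-D^2)^{-1/2}$ \cite{st}. By Theorem~\ref{thm:main}(2),(3) and \eqref{eq:gauss}, we must show that $\nu$ is a free summand of $\gamma_1$ exactly when $D\le\sqrt3-1$.

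Put $a=D^2/4$ and $x=w+a/w$, with $|w|^2>a$. Then $g_\nu(x)=w/(w^2-a)$ and $\Phi(x)=w-3a/w+w/(w^2-a)$. The circle $|w|^2=\sqrt3a$ maps to an ellipse around $[-D,D]$. On its upper half,
\[
\frac{\im\Phi}{\im w}=1+\frac{3a}{|w|^2}-\frac{|w|^2+a}{|w^2-a|^2}\le1+\sqrt3-\frac1{(1+\sqrt3)a}.
\]
The right side is nonpositive when $D\le2/(1+\sqrt3)=\sqrt3-1$. Lemma~\ref{lem:summand} then applies.

Conversely, suppose that $\mu\boxplus\nu=\gamma_1$ and $D>\sqrt3-1$. Comparing variances gives $D\le\sqrt2$. By \eqref{eq:K}, the function $g=g_\mu(z)$ satisfies
\[
(g^2-zg+2)^2=1+D^2g^2
\]
near infinity, and hence on all of $\Cp$. At $z=i\eta$, $\eta>0$, symmetry gives $g=-iy$ with $y>0$. So $s=2-y^2-\eta y$ satisfies $s^2+D^2y^2=1$. Consequently $y\le1/D$ and
\[
D^2\eta y=s^2-D^2s+2D^2-1\ge2D^2-1-D^4/4.
\]
The right side is positive for $\sqrt3-1<D<\sqrt3+1$. Letting $\eta\downarrow0$ gives a contradiction.

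For $f(x)=x^p$, the maximizer is the Ullman law. This is the law of $b\,{\bf u}^{1/p}\cos\bm\theta$, with ${\bf u}$ and $\bm\theta$ independent and uniform on $[0,1]$ and $[0,\pi]$. Here $b=D/\alpha_p$ and $\cE=\log(b/2)-1/(2p)$ \cite[Proposition~4 and Lemma~5]{kpt}. Since $m_2\le b^2/2$, condition \eqref{eq:small} holds for $b<\sqrt2/3$.
\end{IEEEproof}

\paragraph*{Special cases}
For $p=2$, \eqref{eq:schatten} reduces to Shannon's $\log(\sigma/D)$. For the nuclear norm it gives $\log(2\sigma/(\pi D))+1/4$. Formula \eqref{eq:op} covers all rates $R\ge\log(1+\sqrt3)-1/4$, about $1.09$ bits per entry. At these rates the least operator norm distortion is $2\sigma e^{-1/4}e^{-R}$. The Gaussian test channel, which is optimal for squared error, leaves an error of norm $2\sigma e^{-R}$. It therefore spends exactly $1/4$ nat per entry more than necessary.

\begin{example}(Gaussian matrix in Gaussian noise)\label{ex:noisy}
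Let ${\bf x}\sim N(0,v)$, and let ${\bf z}$ be ${\bf x}$ plus independent $N(0,v_0)$ noise, with $v,v_0>0$. Then $\sigma^2=v^2/(v+v_0)$ and $t=vv_0/(v+v_0)$. For the operator norm, $D_{\min}=2\sqrt t$.
\end{example}

\begin{theorem}(Closed-form solution)\label{thm:noisy}
In Example~\ref{ex:noisy}, let $D>2\sqrt t$. Define $r\in(0,1)$ and $b>0$ by
\begin{align}
D^2=\frac{t\,(1+r^2)^4}{r^3(r^4+r^2+2)},\qquad b^2=\frac{t\,(1-r^2)(r^4+r^2+2)}{4r^3}.\label{eq:param}
\end{align}
Then
\begin{align}
\cS_\infty(D)=\log\frac{2\sigma}b-\frac{1-r^2}4.\label{eq:noisy}
\end{align}
If $b<\sqrt2\,\sigma/3$, then $\cI_\infty(D)=\cIh_\infty(D)=\cS_\infty(D)$. This holds in particular whenever \eqref{eq:noisy} exceeds $\log(3\sqrt2)$, which is less than $2.09$ bits.
\end{theorem}
\begin{IEEEproof}
For arbitrary $\omega>0$ and $r\in(0,1)$, put
\[
b=\omega\sqrt{1-r^2},\qquad q=\frac{1-r}{1+r},\qquad c_j=(1-q)^2jq^{j-1}\quad(j\ge1).
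\]
Since $\sum_jc_j=1$, the function $\pi^{-1}(1-\sum_jc_j\cos2j\theta)$ is a probability density on $[0,\pi]$. Let $\nu_{\omega,r}$ be the corresponding law of $b\cos\theta$, and let $U(x)=\int\log|x-y|\,d\nu_{\omega,r}(y)$. We use the Fourier series
\begin{align*}
\log|b\cos\theta-b\cos\varphi|&=\log\frac b2-\sum_{k\ge1}\frac2k\cos k\theta\cos k\varphi,\\
\frac\omega{\omega^2-b^2\cos^2\theta}&=\frac1{\omega r}\Big(1+2\sum_{j\ge1}q^j\cos2j\theta\Big).
\end{align*}
They give $U(b\cos\theta)=\log\frac b2+\frac{(1-q)^2}{2q}\sum_jq^j\cos2j\theta$, and
\begin{align}
\cE(\nu_{\omega,r})=\log\frac b2-\sum_j\frac{c_j^2}{4j}=\log\frac b2-\frac{r^2}4,\qquad
g_{\nu_{\omega,r}}(\omega)=\frac{1-\sum_jc_jq^j}{\omega r}=\frac{3+r^2}{4\omega r}.\label{eq:values}
\end{align}
They also show that $U(x)=\kappa_0+\kappa\omega/(\omega^2-x^2)$ on $[-b,b]$, for constants $\kappa_0$ and $\kappa>0$. The density of $\nu_{\omega,r}$ vanishes like a square root at $\pm b$, so $U$ is continuously differentiable. On each side of $[-b,b]$ the function $U$ is concave, while $\omega/(\omega^2-x^2)$ is convex on $(-\omega,\omega)$. Hence
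\begin{align}
U(x)\le\kappa_0+\frac{\kappa\omega}{\omega^2-x^2},\qquad|x|<\omega.\label{eq:EL}
\end{align}

Now let $\nu\in\cK(D)$ with $\nu\ne\delta_0$. It has compact support by \eqref{eq:couple}. By \eqref{eq:edge} and monotone convergence, $\omega+tg_\nu(\omega)\le D$ for some $\omega\ge\Delta_\infty(\nu)$. By symmetry, $\omega g_\nu(\omega)=\int\omega^2/(\omega^2-x^2)\,d\nu>1$. So there is $r\in(0,1)$ with $g_\nu(\omega)=g_{\nu_{\omega,r}}(\omega)$, and $\nu_{\omega,r}\in\cK(D)$ by \eqref{eq:edge}. Concavity of $\cE$ and \eqref{eq:EL} give
\[
\cE(\nu)-\cE(\nu_{\omega,r})\le2\int U\,d(\nu-\nu_{\omega,r})\le2\kappa\big(g_\nu(\omega)-g_{\nu_{\omega,r}}(\omega)\big)=0.
\]
By \eqref{eq:values}, it remains to maximize
\[
\log\frac{\omega\sqrt{1-r^2}}2-\frac{r^2}4\qquad\text{subject to}\qquad\omega+\frac{t(3+r^2)}{4\omega r}\le D.
\]
The feasible subset of $(0,\infty)\times(0,1]$ is compact. The objective increases in $\omega$ and equals $-\infty$ at $r=1$. So the maximum has $r<1$ and an active constraint, whose derivative in $r$ is nonzero. The Lagrange condition reads
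\[
\omega^2-\frac{t(3+r^2)}{4r}=\frac{t(1-r^2)}{2r^3},\qquad\text{that is,}\qquad\omega^2=\frac{t(r^4+r^2+2)}{4r^3}.
\]
Substitution gives \eqref{eq:param}. The solution $r$ is unique, because
\[
\frac{d\log D^2}{d\log r}=\frac{(r^2-3)(r^4-r^2+2)}{(1+r^2)(r^4+r^2+2)}<0,
\]
so $D$ decreases from $\infty$ to $2\sqrt t$ on $(0,1)$. In particular, $b\to0$ as $D\downarrow D_{\min}$, as used in the proof of Theorem~\ref{thm:main}(4).

Formula \eqref{eq:noisy} follows from \eqref{eq:gauss} and \eqref{eq:values}. Finally, $m_2=\frac{b^2}2(1-\frac{c_1}2)\le b^2/2$. So \eqref{eq:small} holds when $b<\sqrt2\,\sigma/3$, and Theorem~\ref{thm:main}(2) applies.
\end{IEEEproof}

\paragraph*{Special case}
If $t\downarrow0$ with $D$ fixed, then $r\to0$ and $b\to D$. The expression \eqref{eq:noisy} then tends to the noiseless expression in \eqref{eq:op}.

\begin{remark}(What remains open)
We do not determine the iRDF when no maximizer is a free summand. For the operator norm in Example~\ref{ex:direct}, this leaves the range $(\sqrt3-1)\sigma<D<2\sigma$. The threshold in \eqref{eq:op} is sharp, while those in \eqref{eq:schatten}, Theorem~\ref{thm:noisy} and Corollary~\ref{cor:cover} are only shown to be sufficient. Rectangular matrices and efficient encoders are not treated.
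\end{remark}

\end{document}
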